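# The Power Envelope for Tests of Forecast Instability under Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much power a test for forecast instability can have when the volatility of the forecast errors also moves under the null hypothesis. The errors are driven by a Wiener process and sampled under a continuous record. Their log-variance is locally a fractional Brownian motion with Hurst index $H\in(0,1)$, possibly with leverage. An instability adds to the log-variance a fixed number of well-separated bursts and level shifts. In a discretized model with nonrandom volatility coefficients, we derive the exact asymptotic envelope of the power averaged over the dates of these episodes. One test attains it without knowing $H$, the coefficients, or the number, shapes, sizes and spacing of the episodes. Its size remains controlled when the coefficients are random. The envelope shows that the smallest detectable failure is not monotone in its duration, and that recurrent switches can be far easier to detect than a permanent break. It also shows that, under leverage, tests based on a symmetric loss need larger level shifts, by an explicit factor.

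## 1 Introduction

Forecast failure is often episodic [cf. Clements and Hendry (1998)]. The test of Giacomini and Rossi (2009) compares average losses in and out of sample, so it can miss a short failure or several changes that offset each other. Casini (2018) argued that the length of an unstable period should be left unrelated to that of the stable one. He proposed comparing losses over short adjacent blocks under a continuous record, with a null hypothesis that lets the expected loss move continuously.

That proposal raises the question of which instabilities can be detected at all. Volatility then plays two roles: it scales the noise in the losses, and its own fluctuations imitate instability. Existing block tests suppress the second role by undersmoothing, which requires knowing the regularity of the volatility and costs power. It has not been known how the best attainable power depends on the duration of a failure, or whether losses are the right data to use.

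**Definition 1.1 (Detection Boundary).** Fix a pattern of instability with magnitude $d$, and a distribution of its dates. A sequence $d^*$ is the detection boundary if two statements hold for every $\delta>0$. When $|d|\ge(1+\delta)d^*$ and $d$ is bounded, some test with vanishing size has power tending to one, uniformly over the dates. When $|d|\le(1-\delta)d^*$, no test of asymptotic level $\alpha$ has average power above $\alpha+o(1)$.

We find this boundary and the entire power envelope around it. The instability consists of a fixed number $s$ of well-separated episodes. Episode $j$ has an explicit energy $\mathcal E_j$, and each set $J$ of episodes has an explicit search cost $\Lambda_J$. With $N_1,\dots,N_s$ independent standard normal, the envelope is the average over the dates of

$$\alpha+(1-\alpha)\,\mathbb P\Big(\sum_{j\in J}\big(\sqrt{\mathcal E_j}+N_j\big)^2>2\Lambda_J\ \text{ for some nonempty }J\Big).$$

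We prove the bound in a discretized fractional volatility model with nonrandom coefficients, for tests that know everything except the dates. We attain it with a test that knows neither the volatility model nor the alternative. In that model the formula has three consequences.

- **Duration.** As a temporary failure lengthens, the boundary first falls and then rises. Just beyond a critical duration, a failure is detectable at about $1/\sqrt2$ times the size needed for a permanent break.
- **Recurrence.** With enough suitably spaced switches, the boundary is an arbitrarily small fraction of that for a permanent break.
- **Leverage.** With leverage correlation $\rho$, using only a symmetric loss multiplies the boundary for level shifts by $(1-\rho^2)^{-1/(4H+2)}$.

The closest earlier work is Bibinger, Jirak and Vetter (2017). Building on Wu and Zhao (2007), they found the minimax rate, up to constants, for detecting a volatility jump when the Hölder exponent is known. Bibinger and Madensoy (2019) treat noisy data, and Casini and Perron (2024) treat evolutionary spectra. Brutsche and Riepl (2026) obtain sharp constants when the null is constant volatility. For shifts in a Gaussian mean, Keshavarz, Scott and Nguyen (2018) give rates under infill sampling. Enikeeva, Munk, Pohlmann and Werner (2020) give the sharp boundary for one bump in short-memory noise with known covariance. These papers do not give a power envelope under stochastic volatility.

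We borrow several ideas. Scale-dependent penalties come from Dümbgen and Spokoiny (2001), and filters based on an estimated covariance from Capon (1969). Nelson and Foster (1994) showed that signed errors help to filter volatility under leverage. Truncated second moments, and envelopes of the form $\alpha+(1-\alpha)\Phi(\cdot)$, are familiar from Ingster and Suslina (2003). Truncating subsets of episodes parallels Derrida's (1985) generalized random energy model. The main new step in the bound is a coupling that removes the feedback from errors to volatility.

Section 2 describes the model and the tests, and Section 3 states the main results. Section 4 derives the boundaries, Section 5 discusses what is not covered, and Section 6 concludes. All proofs are in the Supplemental Material.

## 2 The Statistical Environment

We observe $T$ forecast errors on $[0,1]$ with sampling interval $h=1/T$, and limits are taken as $T\to\infty$. We write $\|\cdot\|$ for the Euclidean or $L^2(\mathbb R)$ norm and $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm. The positive constants $C$, $c$ and $\epsilon$ do not depend on $T$.

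### 2.1 The Forecasting Problem

The forecast errors, divided by $h^{1/2}$, are

$$e_k=\exp(f_k/2)\,h^{-1/2}\int_{(k-1)h}^{kh}\exp(\widetilde V_t/2)\,dW_t+R_k,\qquad \max_{k\le T}|R_k|=O_{\mathbb P}(h^{3/8}).\tag{2.1}$$

Here $V$ is the log-variance of a stable forecast and $f_k$ is the instability. Under *exact sampling*, $\widetilde V=V$. In the *discretized model*, which corresponds to equation (2.3) of Casini (2018), $\widetilde V_t=V_{(k-1)h}$ on the $k$th interval.

The remainder $R_k$ collects misspecification and estimation error. Its bound allows Casini's drift, of order $h^{1/2-\vartheta}$ with $\vartheta<1/8$. It also allows uniformly $\sqrt T$-consistent parameter estimates under any forecasting scheme.

### 2.2 The Underlying Continuous-Time Model

Let $W$ and $B$ be independent two-sided Wiener processes for a filtration $(\mathscr F_t)$. For $H\in(0,1)$ put $g(u)=u^{H-1/2}\mathbf 1_{u>0}/\Gamma(H+1/2)$ and

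$$W^H_t=\int\big(g(t-u)-g(-u)\big)\,dW_u .$$

Define $B^H$ in the same way.

**Assumption 2.1.** The process $V$ is continuous and adapted, and $\sup_{t\in[0,1]}\mathbb Ee^{q|V_t|}<\infty$ for all $q$. One of the following holds.

(i) There are $H\in(0,1)$, $\eta>0$ and adapted processes $a,v$ with $|a_t|\le C$ and $1/C\le v_t\le C$ such that, for all $q$ and $0\le u<t\le1$,

$$\|V_t-V_u-a_u(W^H_t-W^H_u)-v_u(B^H_t-B^H_u)\|_q\le C_q(t-u)^{H+\eta},$$

$$\|a_t-a_u\|_q+\|v_t-v_u\|_q\le C_q(t-u)^\eta .$$

(ii) The paths of $V$ are Lipschitz with a bounded constant. We then set $a=v=0$.

Part (i) is a moment version of Gubinelli's (2004) notion of a controlled path. The leading example is

$$V_t=V_0+A_t+\int\big(g(t-u)-g(-u)\big)(a_u\,dW_u+v_u\,dB_u),\tag{2.2}$$

where $V_0$ has all exponential moments, $A$ is bounded and Lipschitz, and $a,v$ satisfy the above bounds on the whole line. To verify (i), with a smaller $\eta$, split the integral for $V_t-V_u$ at $u-(t-u)^{1/2}$ and freeze the coefficients there.

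The case $H=1/2$ gives continuous Itô semimartingale volatility. The case $H<1/2$ gives rough volatility [cf. Gatheral, Jaisson and Rosenbaum (2018)]. The leverage correlation is $\rho=a/\sqrt{a^2+v^2}$.

For the bound on power we use a benchmark model.

**Assumption 2.2.** The model is discretized, $R_k=0$, and $V$ is given by (2.2) with nonrandom $A$, $a$ and $v$. The level $V_0$ is a nondegenerate Gaussian variable independent of $(W,B)$.

### 2.3 The Hypotheses of Interest

The null hypothesis is $H_0:f=0$. To describe the alternatives, put

$$\gamma_H=\frac{2H}{2H+1},\qquad n_H=T^{\gamma_H}.$$

Over $n_H$ observations, the movement of $V$ has the same order as the sampling error of an average loss.

**Assumption 2.3.** For a fixed $s\ge1$ we have $f_k=\int_{k-1}^kf(x)\,dx$, where

$$f=\sum_{j=1}^sf^j,\qquad f^j(x)=d_jF_j\Big(\frac{x-\tau_j}{r_j}\Big),\qquad 0<|d_j|\le C .$$

Each $F_j$ is a fixed function of bounded variation that vanishes on $(-\infty,0)$, is constant on $[1,\infty)$, and is not zero almost everywhere. The nonrandom $d_j$, $r_j$ and integers $\tau_j$ may depend on $T$, subject to the following conditions.

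(i) If $F_j(1)=0$ (a *burst*), then $T^\epsilon\le r_j\le Cn_H$.

(ii) If $F_j(1)\ne0$ (a *level shift*), then $n_H/C\le r_j\le Cn_H$.

(iii) We have $T^{3/4}\le\tau_j\le T-T^{3/4}$ and $\tau_{j+1}-\tau_j\ge T^\epsilon\max_ir_i$.

For an abrupt shift, $F_j=\mathbf 1_{[0,\infty)}$, the profile does not depend on $r_j$, and (ii) is only a convention.

**Example (PB: Permanent Break).** This is one abrupt shift.

**Example (TF: Temporary Failure).** The log-variance is raised by $d$ for about $T^\gamma$ observations, with $0<\gamma<1$. If $\gamma\le\gamma_H$, this is one burst. If $\gamma>\gamma_H$, it is two abrupt shifts of sizes $d$ and $-d$.

**Example (RS: Recurrent Switching).** There are $s$ abrupt shifts of sizes $d,-d,d,\dots$, with gaps of order $T^\gamma$ and $\gamma_H<\gamma<1$.

### 2.4 The Test Statistics

Choose integers $K$ and $M$ such that $K$ grows faster than every power of $\log T$, $M$ grows faster than every power of $K$, and $\log M=O((\log T)^{1/20})$. Put $p=\lceil(\log T)^{1/3}\rceil$.

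For each power of two $n$ with $M\le n\le T^{2/3}/M$, form the blocks $I_{n,i}=((i-1)n,in]$ and compute

$$\overline L_{n,i}=\frac1n\sum_{k\in I_{n,i}}e_k^2,\qquad D_{n,i}=\log\frac{\overline L_{n,i}}{\overline L_{n,i-1}},\qquad Z_{n,i}=\frac{\sum_{k\in I_{n,i}}e_k}{(n\overline L_{n,i})^{1/2}} .$$

Casini's self-normalized statistic is essentially $\max_i|D_{n,i}|$ for one $n$. We instead stack $D_{n,i+l}$ and $Z_{n,i+l}$, $|l|\le K$, in a vector $Y_{n,i}$. Its covariance is estimated from the recent past:

$$\widehat\Sigma_{n,i}=\frac1M\sum_{m=3K+1}^{3K+M}Y_{n,i-m}Y_{n,i-m}' .$$

A *template* is a nonzero integer vector $b$ with zero $Z$-coordinates and $\sum_l|b_l|\le p$. The local score is

$$S_{n,i}=\max_b\widehat S^{\,b}_{n,i},\qquad \widehat S^{\,b}_{n,i}=\frac{b'\widehat\Sigma_{n,i}^{-1}Y_{n,i}}{(b'\widehat\Sigma_{n,i}^{-1}b)^{1/2}} .$$

It is set to zero when it cannot be computed from the sample.

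A *configuration* is a list $(n_j,i_j)_{j\le q}$ with $1\le q\le\log\log T$, whose dates $t_j=n_ji_j\in[1,T]$ satisfy $t_{j+1}-t_j\ge M\max_ln_l$. Define its penalty and the test statistic by

$$\Lambda=\log T+\sum_{j<q}\log(t_{j+1}-t_j)-\sum_{j\le q}\log n_j,\qquad 
\mathrm S_{\max,h}=\max_{\text{configurations}}\Big\{\sum_{j\le q}S_{n_j,i_j}^2-2\Lambda\Big\}.$$

The test rejects when $\mathrm S_{\max,h}>(\log T)^{2/5}$.

This is the *error-based* test. The *loss-based* test omits the $Z$-coordinates, so it depends only on $(|e_k|)$. We treat the two cases together by setting

$$v_{*,t}=v_t\quad\text{(error-based case)},\qquad v_{*,t}=(a_t^2+v_t^2)^{1/2}\quad\text{(loss-based case)}.$$

## 3 Continuous Record Theory for Size and Power

### 3.1 Behavior under the Null Hypothesis

**Theorem 3.1.** *Under Assumption 2.1 and $H_0$, with exact or discretized sampling, the rejection probability of each test tends to zero.*

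### 3.2 Asymptotic Local Power

Let $\widehat f(\omega)=(\mathrm i\omega)^{-1}\int e^{-\mathrm i\omega x}df(x)$. The *energy* of a profile is

$$\mathcal E(f)=\frac1{2\pi}\int_{\mathbb R}\frac{|\widehat f(\omega)|^2}{2+v_*^2h^{2H}|\omega|^{-2H-1}}\,d\omega .\tag{3.1}$$

Let $\mathcal E_j$ be $\mathcal E(f^j)$ evaluated at $v_*=v_{*,\tau_jh}$. For $J=\{j_1<\dots<j_q\}\subset\{1,\dots,s\}$ put

$$\Lambda_J=\log T+\sum_{l<q}\log(\tau_{j_{l+1}}-\tau_{j_l})-\sum_{j\in J}\log r_j .\tag{3.2}$$

Finally, with the probability taken over independent standard normal $N_j$ only, define

$$\mathcal P_T(\tau)=\mathbb P\Big(\max_{J\ne\emptyset}\Big\{\sum_{j\in J}\big(\sqrt{\mathcal E_j}+N_j\big)^2-2\Lambda_J\Big\}>0\Big).\tag{3.3}$$

**Theorem 3.2.** *Let Assumptions 2.1(i) and 2.3 hold, with exact or discretized sampling. Suppose that $(a,v)$ is nonrandom or that $\tau_s-\tau_1\le T^{1-\epsilon}$. Then each test rejects with probability at least $\mathbb E\,\mathcal P_T(\tau)-o(1)$.*

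The theorem applies to every sequence of dates, and so holds uniformly over them. It also covers failures of fixed size, against which the power tends to one.

### 3.3 The Power Envelope

Let $\pi$ be the following distribution of the dates. The first date $\tau_1$ is uniform on a set of at least $\epsilon T$ consecutive integers. The gap $\tau_{j+1}-\tau_j$ is uniform on the integers in $[\ell_j,2\ell_j]$, and these $s$ variables are independent. The $\ell_j$ may have different orders of magnitude, and $d_j$ may be a function of $\tau_j$.

**Theorem 3.3.** *Let Assumption 2.2 hold, and let Assumption 2.3 hold on the support of $\pi$. Let $\varphi_T$ be any test based on $(e_k)$ in the error-based case, or on $(|e_k|)$ in the loss-based case. If $\limsup\mathbb E_0\varphi_T\le\alpha$, then*

$$\int\mathbb E_\tau\varphi_T\,d\pi(\tau)\le\alpha+(1-\alpha)\int\mathcal P_T(\tau)\,d\pi(\tau)+o(1).\tag{3.4}$$

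Here $\varphi_T$ may depend on the law of $V$, on $\pi$, and on all the shapes, scales and magnitudes. Its level is required only under that one law of $V$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.3, consider the test that rejects when $\mathrm S_{\max,h}>(\log T)^{2/5}$, and otherwise rejects with probability $\alpha$. It has asymptotic level $\alpha$ and attains equality in (3.4).*

*Remark 3.1.* For one episode, $\mathcal P_T=\Phi\big(\sqrt{\mathcal E_1}-\sqrt{2\log(T/r_1)}\big)+o(1)$, where $\Phi$ is the standard normal distribution function. The power therefore rises within a relative distance of order $(\log T)^{-1/2}$ from the boundary. Corollary 3.1 says that ignorance of the model costs nothing even on this fine scale.

## 4 Duration, Recurrence and Leverage

**Corollary 4.1.** *Let Assumption 2.2 hold with constant $a$ and $v$, and draw the dates from $\pi$. The detection boundaries, among error-based or loss-based tests respectively, are as follows.*

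*(i) For PB, $d^*=d_\infty$, where*

$$d_\infty^2=4\sin\Big(\frac{\pi}{2H+1}\Big)\Big(\frac{v_*^2}{2}\Big)^{1/(2H+1)}\,\frac{\log T}{T^{\gamma_H}} .$$

*(ii) For TF with duration $T^\gamma$ and $0<\gamma<\gamma_H$, we have $(d^*)^2=4(1-\gamma)T^{-\gamma}\log T$.*

*(iii) For RS with $\ell_j=T^\gamma$ and $\gamma_H<\gamma<1$,*

$$(d^*)^2=d_\infty^2\;\frac{\gamma-\gamma_H+(1-\gamma)/s}{1-\gamma_H}.$$

*The case $s=2$ is TF with an unknown duration between $T^\gamma$ and $2T^\gamma$.*

**Example (TF; cont'd).** The boundary falls with $\gamma$ below $\gamma_H$. Above $\gamma_H$ it rises, from $d_\infty/\sqrt2$ to $d_\infty$. Once a failure lasts longer than $n_H$ observations, its interior cannot be told apart from ordinary volatility, and only its two ends carry information. Moving the ends further apart adds no energy and makes them harder to find together.

**Example (RS; cont'd).** The ratio $d^*/d_\infty$ is arbitrarily small when $s$ is large and $\gamma$ is close to $\gamma_H$. Switches that offset each other in an average thus reinforce each other in an optimal test.

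*Remark 4.1.* In (i) and (iii), the loss-based boundary is $(1-\rho^2)^{-1/(4H+2)}$ times the error-based one. For $H=0.1$ and $\rho=-0.9$ the factor is about two. Signed errors reveal the part of each volatility movement that is due to leverage. Theorem 3.3 shows that no processing of symmetric losses recovers this gain.

*Remark 4.2.* A shift of order $d_\infty$ changes every ratio of block averages by a factor $1+O(d_\infty)$. For an undersmoothed block length $n\le T^{\gamma_H-\epsilon}$, we have $(n\log T)^{1/2}d_\infty\to0$. The extreme value limit of the usual ratio statistic is then unaffected, so that test has only trivial power at the boundary.

## 5 Extensions

Several cases are not covered.

- The bound (3.4) is proved only under Assumption 2.2. It does not cover exact sampling, coefficients that depend on the volatility path, or tests that also use the predictors.
- Assumption 2.1 is narrower than a Hölder class. Its stochastic structure is what lets the test learn the scale of ordinary volatility movements.
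- We exclude jumps in the errors, a growing number of episodes, and transitions slower than $n_H$.

The tuning sequences and the threshold are asymptotic devices. We give no finite-sample calibration, and the convergence in (3.4) is likely to be slow.

## 6 Conclusions

In a fractional stochastic volatility model with leverage, we have derived the power envelope against finitely many well-separated episodes of forecast instability, and a single adaptive test attains it. Detectability is decided by comparing the energy of each set of episodes with the cost of searching for it. This comparison favors tests that pool evidence across nearby changes and retain the signs of the forecast errors.

# Supplemental Material

## S.A Mathematical Proofs

### S.A.1 Additional Notation

Constants may change from line to line. A sequence is *negligible* if it is $O(K^{-C})$ for every $C$. Thus $M^{-c}$ and $T^{-c}$ are negligible, and remain so when multiplied by powers of $K$ or $\log T$. A random quantity is negligible if such a sequence bounds it with probability tending to one.

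We measure time in observations. Put $\mathsf W_x=h^{-1/2}W_{xh}$, define $\mathsf B$ likewise, and let $z_k=\mathsf W_k-\mathsf W_{k-1}$. Then $W^H_{xh}=h^H\mathsf W^H_x$. The pair $\theta_t=(a_t,v_t)$ lies in the compact rectangle $\Theta$ given by Assumption 2.1(i). In case (ii) we take $\Theta=\{(0,0)\}$.

A *contrast* is the derivative of a compactly supported Lipschitz function. Let $\mathcal I$ be the Fourier multiplier $(-\mathrm i\omega)^{-H-1/2}$. For a contrast $w$ we have $\mathcal Iw(u)=\int w(x)g(x-u)dx$, and hence $\int w\,\mathsf W^Hdx=\int\mathcal Iw\,d\mathsf W$.

Given $v_*$, put $\nu=v_*h^H$ and

$$\langle w,\tilde w\rangle_*=2\langle w,\tilde w\rangle+\nu^2\langle\mathcal Iw,\mathcal I\tilde w\rangle,\qquad 
\widehat{w_f}(\omega)=\frac{\widehat f(\omega)}{2+\nu^2|\omega|^{-2H-1}} .$$

If $df$ is a finite signed measure with compact support, Parseval's identity gives

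$$\int wf=\langle w,w_f\rangle_*\ \text{ for every contrast }w,\qquad \|w_f\|_*^2=\mathcal E(f).\tag{S.1}$$

Also, $\sqrt{\mathcal E}$ is a seminorm, $\mathcal E(f)\le\|f\|^2/2$, and a unit step has energy of order $n_H$.

We use three standard facts.

**(F1)** If $X$ is a polynomial of degree at most four in jointly Gaussian variables, then $\mathbb P(|X|>x\|X\|_2)\le C\exp(-c\sqrt x)$ [Janson (1997), Theorem 6.7]. So with probability tending to one, polynomially many such variables all satisfy $|X|\le\|X\|_2\log^3T$.

**(F2)** Let $X=\int\kappa_1d\mathsf W+\int\kappa_2d\mathsf B+\sum_kc_k(z_k^2-1)$ have nonrandom coefficients. If $|x|\max_k|c_k|\le1/4$, then

$$\log\mathbb Ee^{xX}=\tfrac12x^2\operatorname{Var}(X)\big(1+O(|x|\max_k|c_k|)\big).$$

To see this, project the Wiener integrals on the $z_k$ and use $\mathbb Ee^{c(z^2-1)+\mu z}=e^{-c+\mu^2/(2-4c)}(1-2c)^{-1/2}$.

**(F3)** In a fixed dimension, weak convergence to a standard normal vector $N$ is uniform over convex sets [Ranga Rao (1962)]. Moreover, $\mathbb P(x\le\|\mu+N\|\le x+\delta)\le C\delta$, uniformly in $\mu$ and $x$.

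Since $\Lambda_J\ge c\log T$, (F3) shows that changing each $\Lambda_J$ by $o(\sqrt{\log T})$, or each $\sqrt{\mathcal E_j}$ by $o(1)$, changes $\mathcal P_T$ by $o(1)$. If some $\mathcal E_j>3\log T$, then $\mathcal P_T=1-o(1)$.

### S.A.2 Preliminary Lemmas

Let $\sigma_n=n^{-1/2}+(nh)^H$ under Assumption 2.1(i), and $\sigma_n=n^{-1/2}$ under (ii). From now on the $D$-coordinates of $Y_{n,i}$ are divided by $\sigma_n$. This leaves the scores unchanged.

Put $\delta_{n,i}=(\mathbf 1_{I_{n,i}}-\mathbf 1_{I_{n,i-1}})/n$. For $\theta=(a,v)\in\Theta$ define

$$X^\theta(w,\chi)=h^H\!\int w\,(a\mathsf W^H+v\mathsf B^H)\,dx+\sum_kw(k)(z_k^2-1)+\int\chi\,d\mathsf W .$$

For a contrast $w$ that is constant on blocks,

$$\operatorname{Var}X^\theta(w,\chi)=2\|w\|^2+v^2h^{2H}\|\mathcal Iw\|^2+\|ah^H\mathcal Iw+\chi\|^2 .\tag{S.2}$$

The *ideal vector* $Y^\theta_{n,i}$ has coordinates $X^\theta(\delta_{n,i+l}/\sigma_n,0)$ and $X^\theta(0,n^{-1/2}\mathbf 1_{I_{n,i+l}})$, $|l|\le K$. In the loss-based case the second group is omitted, so $\chi=0$. In both cases (S.2) is at least $\|w\|_*^2$.

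Let $\Sigma_n^\theta$ be the covariance of $Y^\theta_{n,i}$. Let $S^{\theta,b}_{n,i}$ be the score computed from $(\Sigma^\theta_n,Y^\theta_{n,i})$, which has variance one.

**Lemma S.A.1.** *The following hold uniformly in $n$ and $\theta$.*

*(i) The eigenvalues of $\Sigma_n^\theta$ lie in $[K^{-C},K^C]$.*

*(ii) For $x\ge3$, deleting from a coordinate of $Y^\theta_{n,i}$ the Wiener increments more than $x$ blocks before its own block changes it by at most $C_qx^{H-1}$ in $L^q$.*

*Proof.* Each coordinate has bounded variance, which gives the upper bound in (i).

For the lower bound, a combination with coefficients $(\beta,\beta')$ is $X^\theta(w,\chi)$, with $w=\sum_l\beta_l\delta_{n,i+l}/\sigma_n$ and $\|\chi\|=\|\beta'\|$. Let $\varsigma$ be its standard deviation. Clearly $\|w\|\ge n^{1/2}\max|w|$. Integrating $w$ against a smooth bump supported in one block, and using Parseval's identity, gives $\|\mathcal Iw\|\ge cn^{1+H}\max|w|$. So (S.2) yields $\varsigma\ge cn\sigma_n\max|w|$.

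The $\beta_l$ are, up to sign, partial sums of the values of $n\sigma_nw$. Hence $\max_l|\beta_l|\le CK\varsigma$. Equation (S.2) also gives $\|\chi\|\le C\varsigma$, and (i) follows.

For (ii), use $|\mathcal I\delta_{n,i}(u)|\le Cn(in-u)^{H-3/2}$ for $u\le(i-3)n$, and integrate the square. $\square$

**Lemma S.A.2.** *Under Assumption 2.1 and $H_0$, both $Y_{n,i}-Y^\theta_{n,i}$ and $\widehat\Sigma_{n,i}-\Sigma^\theta_n$, evaluated at $\theta=\theta_{inh}$, are negligible uniformly in $(n,i)$.*

*Proof.* First let $R=0$. Consider two adjacent blocks that start at time $t_0$. Put

$$y_t=e^{(\widetilde V_t-V_{t_0})/2},\qquad u_k=h^{-1/2}\int_{(k-1)h}^{kh}y_t\,dW_t=e^{-V_{t_0}/2}e_k .$$

Let $\omega_n=(nh)^H$ in case (i) and $\omega_n=nh$ in case (ii). Then $\|y_t-1\|_q\le C_q\omega_n$. The two sequences

$$u_k-z_k,\qquad u_k^2-h^{-1}\int_{(k-1)h}^{kh}y_t^2dt-(z_k^2-1)$$

are martingale differences with $L^q$ norms at most $C_q\omega_n$. Burkholder's inequality and an expansion of $y_t^2$ give, on either block,

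$$\frac1n\sum u_k^2=1+\frac1n\sum(z_k^2-1)+\frac1{nh}\int(V_t-V_{t_0})\,dt+O_{L^q}\big(\omega_n^2+\omega_nn^{-1/2}+\omega_1\big),\tag{S.3}$$

and $n^{-1/2}\sum(u_k-z_k)=O_{L^q}(\omega_n)$.

The remainder in (S.3) is $O_{L^q}(\sigma_nT^{-c})$. This uses $n\le T^{2/3}$ and, in case (i), $\sigma_n\ge T^{-H/(2H+1)}$.

In case (i) we may replace $V$ in the integral by $aW^H+vB^H$, with $(a,v)$ taken at any sampling time within $3Mnh\le3T^{-1/3}$ of $t_0$. The error has the same order. In case (ii) the integral term is at most $Cnh\le C\sigma_nM^{-3/2}$. Since $q$ is arbitrary, Markov's inequality shows that all these errors, divided by $\sigma_n$, are uniformly negligible.

By (F1) the remaining random terms in (S.3) are $O(\sigma_n\log^3T)$. Because $\sigma_n$ is negligible, we may linearize the logarithm in $D_{n,i}$ and the denominator of $Z_{n,i}$.

A nonzero $R$ changes each $u_k$ by $O_{\mathbb P}(T^{-3/8})$, uniformly in $k$. This is negligible relative to $n^{-1/2}\ge T^{-1/3}$. The first claim follows. The argument applies, with the same $\theta$, to every vector that enters $\widehat\Sigma_{n,i}$.

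It remains to compare $M^{-1}\sum_mY^\theta_{n,i-m}Y^{\theta\prime}_{n,i-m}$ with $\Sigma_n^\theta$. Each entry of the difference is a quadratic polynomial in $\theta$. Its coefficients are centered averages of stationary Gaussian polynomials of degree at most four. After the truncation in Lemma S.A.1(ii) with $x=\sqrt M$, the summands are $O(\sqrt M)$-dependent. Each coefficient therefore has $L^2$ norm $O(M^{-c})$, and (F1) completes the proof. $\square$

A score is linear in $Y$, with coefficient vector $\Sigma^{-1}b/(b'\Sigma^{-1}b)^{1/2}$. This vector does not depend on the length of $b$. By Lemma S.A.1(i), it has norm at most $K^C$ and is $K^C$-Lipschitz in $\Sigma$ near $\Sigma^\theta_n$. Under $H_0$ we conclude that, uniformly in $(n,i,b)$ and with probability tending to one,

$$\widehat S^{\,b}_{n,i}-S^{\theta_{inh},b}_{n,i}\ \text{ is negligible},\qquad \theta\mapsto S^{\theta,b}_{n,i}\ \text{ is }K^C\text{-Lipschitz}.\tag{S.4}$$

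For episode $j$, let $n_j$ be the power of two in $(r_j/(2\sqrt K),\,r_j/\sqrt K]$, and let $i_j=\lceil\tau_j/n_j\rceil$. This block length is admissible for large $T$, because $\gamma_H<2/3$. The *window* of the episode consists of the blocks used by $Y_{n_j,i_j}$. It lies within $2\sqrt Kr_j$ of $\tau_j$.

**Lemma S.A.3.** *Uniformly over $v_*$ in a compact subset of $(0,\infty)$, we have $\mathcal E(f^j)\asymp d_j^2r_j$. There are $w_j$ in the span of the $\delta_{n_j,i_j+l}$ and $\phi_j$ in the span of the $\mathbf 1_{I_{n_j,i_j+l}}$, $|l|\le K$, such that*

$$\|w_j-w_{f^j}\|_*+\|\phi_j-\nu\mathcal Iw_{f^j}\|\le CK^{-c}\sqrt{\mathcal E(f^j)} .$$

*Proof.* Translate and rescale so that $\tau_j=0$ and $d_j=r_j=1$. This divides all squared norms by $d_j^2r_j$ and replaces $\nu$ by $v_*(r_j/n_H)^{H+1/2}$. The new $\nu$ is bounded above, and for a level shift it is also bounded below.

We have $|\widehat F_j(\omega)|\le C/|\omega|$, and $\widehat F_j$ is bounded for a burst. In both cases the integrand of (3.1) is at most $C\min(1+|\omega|^{2H-1},\omega^{-2})$. So the rescaled energy is bounded above. It is bounded below because $F_j$ is fixed and nonzero and $\nu\le C$.

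Multiply $\widehat{w_{f^j}}$ by a smooth even cutoff that equals one on $1/L\le|\omega|\le L$ and vanishes outside $1/(2L)\le|\omega|\le2L$. This changes $w_{f^j}$ by $O(L^{-H}+L^{-1/2})$ in $\|\cdot\|_*$. Write the result as $P'$, where $P$ is a Schwartz function, and put $\phi=\nu\mathcal IP'$.

The transforms of $P$ and $\phi$ are supported in that annulus. They and their first two derivatives are bounded by $L^C$. Hence

$$|P|+|P'|+|P''|+|\phi|+|\phi'|\le L^C/(1+x^2).$$

The rescaled blocks have length of order $K^{-1/2}$, and the window has radius of order $K^{1/2}$. Let $\widetilde P$ be the piecewise linear function that equals $P$ at the left endpoints of the blocks $i_j+l$, $|l|\le K$, and vanishes at all other block endpoints. Put $w_j=\widetilde P'$. Let $\phi_j$ equal the block average of $\phi$ on these blocks and zero elsewhere. Then

$$\int|P-\widetilde P|+\|P'-w_j\|+\|\phi-\phi_j\|\le L^CK^{-1/2}.$$

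Finally,

$$\|\mathcal Iu'\|^2=\frac1{2\pi}\int|\widehat u|^2|\omega|^{1-2H}d\omega\le C\Big(\int|u|\Big)^2+C\|u'\|^2 .$$

Apply this to $u=P-\widetilde P$ and take $L$ to be a small power of $K$. $\square$

### S.A.3 Proofs of Section 3

#### Proof of Theorem 3.1

Let $q$ be the length of a configuration. By (S.4), up to an error $1/K$ in each score, we may use ideal scores with $\theta$ in a nonrandom grid of $K^C$ points. The unit sphere of $\mathbb R^q$ has a $1/K$-net with at most $(3K)^q$ points. Also, $0\le\Lambda\le q\log T$.

Outside an event of vanishing probability, rejection therefore implies that

$$X=\sum_{j\le q}\beta_jS^{\theta_j,b_j}_{n_j,i_j}>x,\qquad x^2=2\Lambda+(\log T)^{2/5}-1,$$

for some configuration, grid points $\theta_j$, templates $b_j$ and net point $\beta$.

The dates are at least $M\max_jn_j$ apart. By Lemma S.A.1, the covariances between the scores are negligible, and so is $\operatorname{Var}X-1$. The coefficients of $z_k^2-1$ in a score are constant on blocks, and the score has variance one. They are therefore at most $M^{-1/2}$ in absolute value, and different scores involve different $k$. By (F2), $\mathbb P(X>x)\le2e^{-x^2/2}$.

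For fixed block lengths, summing over the dates from last to first gives $\sum e^{-\Lambda}\le(1+\log T)^{q-1}$. There are at most $(4K+3)^p$ templates. The choices of block lengths, templates, grid points and net points thus number at most $\exp(Cqp\log K)$.

Since $qp\log K=o((\log T)^{2/5})$, the union bound tends to zero. $\square$

#### Proof of Theorem 3.2

**Lemma S.A.4.** *For each episode there is a nonrandom template $b_j$ such that*

$$\widehat S^{\,b_j}_{n_j,i_j}=S^{\theta_{\tau_jh},b_j}_{n_j,i_j}+\sqrt{\mathcal E_j}\,\big(1+O_{\mathbb P}(p^{-2})\big)+o_{\mathbb P}(1).$$

*Proof.* On all blocks that enter this score, the other episodes add a bounded constant to $f$. The statistics $D$ and $Z$ are scale invariant, so we may take $f=f^j$ and drop the index $j$. The remainder $R$ is handled as in Lemma S.A.2. The matrix $\widehat\Sigma$ uses only observations before $\tau$, so that lemma applies to it. Write $\Sigma=\Sigma_n^{\theta_{\tau h}}$ and $|y|_\Sigma=(y'\Sigma^{-1}y)^{1/2}$.

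*The signal.* For a profile $u$, let $m(u)$ have $D$-coordinates $\int\delta_{n,i+l}u/\sigma_n$ and zero $Z$-coordinates. Then

$$|m(u)|_\Sigma=\sup_{w,\chi}\frac{\int wu}{(\operatorname{Var}X^\theta(w,\chi))^{1/2}}\le\sqrt{\mathcal E(u)},\tag{S.5}$$

by (S.1) and (S.2), where $(w,\chi)$ ranges over the spans available in the window.

For $u=f$, take $w$ and $\phi$ from Lemma S.A.3. Take $\chi=-(a/v)\phi$ in the error-based case and $\chi=0$ in the loss-based case. Then both $\int wf$ and the variance equal $\mathcal E(1+O(K^{-c}))$. Hence

$$|m(f)|_\Sigma=\sqrt{\mathcal E}\,(1+O(K^{-c})).$$

*The template.* Let $\overline f_l$ be the average of $f$ on block $i+l$, and let $\varkappa$ be the total variation of $f$ divided by $p$. For $x\in[0,1)$ put

$$b_l=\lfloor\overline f_l/\varkappa+x\rfloor-\lfloor\overline f_{l-1}/\varkappa+x\rfloor .$$

The average of $\sum_l|b_l|$ over $x$ is at most $p$, so we can fix an $x$ with $\sum_l|b_l|\le p$.

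Now $m(f)-\varkappa b/\sigma_n=m(u)$, where $u$ is the blockwise rounding error. It is bounded by $\varkappa$, vanishes before $\tau-n$, and is constant after $\tau+r+n$. For a burst that constant is zero, and for a level shift $r\asymp n_H$. In both cases $\mathcal E(u)\le C\varkappa^2r\le C\mathcal E/p^2$.

By (S.5), $b$ is nonzero and its angle with $m(f)$ in the metric $|\cdot|_\Sigma$ is $O(1/p)$. The cosine of this angle is $1-O(p^{-2})$, so

$$b'\Sigma^{-1}m(f)/|b|_\Sigma=\sqrt{\mathcal E}\,(1+O(p^{-2})).\tag{S.6}$$

*The data.* Let $u_k$ be the normalized null errors of Lemma S.A.2, and let $\overline{e^f}$ be the block average of $e^{f_k}$. The instability multiplies $\overline L$ by

$$\overline{e^f}+\frac{\sum(e^{f_k}-\overline{e^f})(u_k^2-1)}{\sum u_k^2}.$$

The last numerator is $O_{L^2}(|d|n\sigma_n)$. The numerator of $Z$, on the scale of the $u_k$, changes by $O_{L^2}(|d|\sqrt n)$. Its denominator changes by a factor $1+O(|d|)$. Thus $Y$ equals its null value plus $m(\log\overline{e^f})$ plus an error of norm $O_{\mathbb P}(K|d|)$. This error is a negligible multiple of $\sqrt{\mathcal E}\asymp|d|\sqrt r$.

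On each block, $|\log\overline{e^f}-\overline f|$ is at most the oscillation of $f$, and these oscillations sum to $O(|d|)$. By (S.5),

$$|m(\log\overline{e^f})-m(f)|_\Sigma\le C|d|\sqrt n\le CK^{-1/4}\sqrt{\mathcal E}.$$

Replacing $\widehat\Sigma$ by $\Sigma$ changes the score by a negligible multiple of $1+\sqrt{\mathcal E}$. The claim now follows from (S.4) and (S.6). $\square$

We turn to the theorem. If $(a,v)$ is nonrandom, Lemma S.A.1 and (F2) show that the $s$ ideal scores converge jointly to independent standard normal variables.

Otherwise, put $t_0=(\tau_1-M\max_jr_j)h$. With probability tending to one, $\|\theta_{\tau_jh}-\theta_{t_0}\|\le T^{-c}$ for all $j$. By (S.4), and because $\log\mathcal E$ is Lipschitz in $\log v_*$, we may use $\theta_{t_0}$ in all scores and energies. By Lemma S.A.1, increments before $t_0$ contribute negligibly to the scores. The later increments are independent of $\mathscr F_{t_0}$. So the same limit holds conditionally on $\mathscr F_{t_0}$, uniformly in $\theta_{t_0}$.

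For every nonempty $J$, the pairs $(n_j,i_j)_{j\in J}$ form a configuration with penalty $\Lambda_J+O(\log K)$. Since $-b_j$ is also a template, $S_{n_j,i_j}\ge|\widehat S^{\,b_j}_{n_j,i_j}|$.

If some $\mathcal E_j>3\log T$, that episode alone causes rejection with probability tending to one. Otherwise $\sqrt{\mathcal E_j}\,p^{-2}\to0$ for all $j$. The complement of the event in (3.3) is convex in $(N_j)$, so Lemma S.A.4 and (F3) give a conditional rejection probability of at least $\mathcal P_T-o_{\mathbb P}(1)$. Taking expectations finishes the proof. $\square$

#### Proof of Theorem 3.3

Call $\tau$ *moderate* if $\mathcal E_j\le3\log T$ for every $j$. All estimates below are uniform over moderate $\tau$. We write $a,v$ for the coefficient functions in observation time, and $a_j,v_j,v_{*j}$ for the values at $\tau_j$.

With $w_j$ and $\phi_j$ from Lemma S.A.3, define

$$\psi=2\sum_jw_j,\qquad\zeta^0=\sum_j\frac{v_j}{v_{*j}}\phi_j,\qquad 
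\mu=\begin{cases}0&\text{(error-based case)},\\[2pt] \sum_j(a_j/v_{*j})\,\phi_j&\text{(loss-based case)}.\end{cases}$$

These functions are supported in the windows, are constant on blocks, and have squared norms $O(\log T)$. Write $\psi_k=\psi(k)$ and $\mu_k=\mu(k)$. Then

$$\max_k(|\psi_k|+|\mu_k|)\le T^{-c},\qquad\sum_k|\mu_k|\le K\sqrt{n_H}.\tag{S.7}$$

Decompose $\mathsf W$ into the increments $z_1,\dots,z_T$, the Brownian bridges between them, and the increments outside $[0,T]$. These parts are independent. Under $H_0$ the errors are a function $\Psi(V_0,\mathsf W,\mathsf B)$.

Let $\mathbb Q_\tau$ be the law under which the $z_k$ are independent $\mathscr N(\mu_k,e^{\psi_k})$, the process $\mathsf B$ has drift $\zeta^0$, and everything else is unchanged.

**Lemma S.A.5.** *In the error-based case, the law of $(e_k)$ under the alternative $\tau$ is within total variation $o(1)$ of the law of $\Psi$ under $\mathbb Q_\tau$. In the loss-based case, the same holds for the absolute values.*

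*Proof.* We transform $(V_0,\mathsf W,\mathsf B)$ into a primed triple whose image under $\Psi$ reproduces the data under the alternative. We then show that the primed triple has nearly the law $\mathbb Q_\tau$.

*Step 1: hiding part of $f$ in the volatility.* Put

$$\psi^*=2\sum_jw_{f^j},\qquad\lambda=h^H\sum_jv_{*j}^2\,\mathcal Iw_{f^j},\qquad G=f-\psi^* .$$

By (S.1), $\int wG=h^H\langle\mathcal Iw,\lambda\rangle$ for every contrast $w$. Hence $G$ has a continuous version, and

$$G(x)-G(0)=h^H\int\big(g(x-u)-g(-u)\big)\lambda(u)\,du .\tag{S.8}$$

The transform of $G'$ is bounded by $C\max_j|d_j|\min(1,|n_H\omega|^{-2H-1})$, so $\|G'\|\to0$.

Lemma S.A.3 and the Hölder continuity of $a$ and $v$ give

$$\|\psi^*-\psi\|\to0,\qquad\|\lambda-a\mu-v\zeta^0\|\to0.\tag{S.9}$$

On $[-1,0]$ we have $G=\psi-\psi^*$. Together with $\|G'\|\to0$, these facts yield

$$G(0)\to0,\qquad\sum_{k\le T}\big(f_k-G(k-1)-\psi_k\big)^2\to0.\tag{S.10}$$

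*Step 2: tilting the signs.* Using independent coins, set $z_k^\dagger=\operatorname{sgn}(\mu_k)|z_k|$ with probability $\tanh|\mu_kz_k|$, and $z_k^\dagger=z_k$ otherwise. Then $|z_k^\dagger|=|z_k|$. The law of $z_k^\dagger$ has density $e^{\mu_kx}/\cosh(\mu_kx)$ with respect to $\mathscr N(0,1)$. Direct computation gives

$$\mathbb Ez_k^\dagger=\mu_k+O(|\mu_k|^3),\qquad\mathbb E(z_k^\dagger-z_k)^2\le C|\mu_k|,\qquad\mathrm{KL}\big(z_k^\dagger\,\|\,\mathscr N(\mu_k,1)\big)\le\mu_k^4/4.\tag{S.11}$$

The last bound holds because the divergence equals $\mu_k^2/2-\mathbb E\log\cosh(\mu_kz_k)$.

*Step 3: the coupling.* Let $\mathcal Au(x)=n_H^{-1}\int_0^{n_H}u(x-y)dy$. For $k=1,\dots,T$, define recursively

$$\varrho_k=h^H\int_0^{k-1}(g-\mathcal Ag)(k-1-u)\,U(u)\,du,\qquad 
\widetilde\psi_k=\big[f_k-G(k-1)-\varrho_k\big]_{-1}^{1},$$

$$z_k'=e^{\widetilde\psi_k/2}z_k^\dagger,\qquad\xi_k=z_k'-z_k,\qquad U=a\,(\xi_k-\overline\xi_k)\ \text{ on }(k-1,k].$$

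The brackets denote truncation to $[-1,1]$. The variable $\overline\xi_k$ is the conditional mean of $\xi_k$ given the earlier increments $z_l$ and coins. We regard $\xi$ and $\overline\xi$ as step functions, and extend them and $U$ by zero outside $(0,T]$. Set

$$V_0'=V_0+G(0),\qquad d\mathsf W'=d\mathsf W+\xi\,dx,\qquad d\mathsf B'=d\mathsf B+\zeta\,dx,\qquad 
\zeta=\frac{\lambda-a\overline\xi-\mathcal AU}{v}.$$

The term $\mathcal AU$ uses $\mathsf B$ to offset, gradually, the effect that the altered errors have on volatility.

The process $\mathsf W'$ has increments $z_k'$ and the same bridges as $\mathsf W$. Since $a\xi+v\zeta=\lambda+U-\mathcal AU$, equations (2.2) and (S.8) give

$$V'_{(k-1)h}=V_{(k-1)h}+G(k-1)+\varrho_k .$$

When the truncation is inactive, it follows that

$$\exp(V'_{(k-1)h}/2)\,z_k'=\exp\big((V_{(k-1)h}+f_k)/2\big)\,z_k^\dagger .$$

The left side is the $k$th coordinate of $\Psi(V_0',\mathsf W',\mathsf B')$. The right side is $e_k$ in the error-based case, and has absolute value $|e_k|$ in the loss-based case.

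*Step 4: the feedback is small.* Put $\Xi=\sum_k\mathbb E\xi_k^2$, which is finite. The variables $\xi_k-\overline\xi_k$ are orthogonal. By scaling, $h^{2H}\|g-\mathcal Ag\|^2=C(hn_H)^{2H}=C/n_H$. The Cauchy–Schwarz inequality on each unit interval then gives

$$\sum_k\mathbb E\varrho_k^2+\mathbb E\|\mathcal AU\|^2\le C\,\Xi/n_H .\tag{S.12}$$

On the other hand, $\mathbb E\xi_k^2\le C(\mathbb E\widetilde\psi_k^2+|\mu_k|)$ by (S.11). Using (S.7), (S.10) and (S.12),

$$\Xi\le C\big(\log T+K\sqrt{n_H}+\Xi/n_H\big).$$

Thus $\Xi\le CK\sqrt{n_H}$, and (S.12) tends to zero. It follows that $\sum_k\mathbb E(\widetilde\psi_k-\psi_k)^2\to0$, and that with probability tending to one the truncation is never active.

*Step 5: the law of the primed triple.* By (S.11), $|\overline\xi_k-\mu_k|\le C|\mu_k|(|\widetilde\psi_k|+\mu_k^2)$. With (S.7), (S.9) and (S.12), this gives $\mathbb E\|\zeta-\zeta^0\|^2\to0$.

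The pair $(z',\zeta)$ depends only on the $z_k$ and the coins. Condition on these variables. By the Cameron–Martin formula, the law of $\mathsf B'$ is within total variation $\|\zeta-\zeta^0\|$ of that of a Wiener process with drift $\zeta^0$. The shift of $V_0$ costs $O(|G(0)|)$.

It remains to treat $z'$. Divergence from a Gaussian law splits into two parts: the divergence from the Gaussian with matching mean and variance, and the divergence between the two Gaussians. Given the past, (S.11) therefore bounds the divergence of $z_k'$ from $\mathscr N(\mu_k,e^{\psi_k})$ by

$$C\big((\widetilde\psi_k-\psi_k)^2+\mu_k^4+\mu_k^2\widetilde\psi_k^2\big).$$

The sum of the expectations tends to zero. The chain rule, the convexity of the divergence and Pinsker's inequality complete the proof. $\square$

We now bound the power against the laws $\mathbb Q_\tau$.

*Likelihood ratios.* The windows of one $\tau$ are disjoint, so $d\mathbb Q_\tau/d\mathbb P_0=\prod_j\mathcal L_j$. The factor $\mathcal L_j$ depends only on $j$, on $\tau_j$, and on the increments in window $j$. It has mean one under $\mathbb P_0$.

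Under $\mathbb Q_\tau$, write $z_k=\mu_k+e^{\psi_k/2}y_k$ with $y_k$ standard normal. Observation $k$ contributes

$$\tfrac12(e^{\psi_k}-1)(y_k^2-1)+\mu_ke^{\psi_k/2}y_k+\tfrac12(e^{\psi_k}-1-\psi_k+\mu_k^2)$$

to the log-likelihood ratio, and the contribution of $\mathsf B$ is Gaussian. Lemma S.A.3 gives $2\|w_j\|^2+\|\phi_j\|^2=\mathcal E_j(1+O(K^{-c}))$. By (S.7) and (F2), there are independent, asymptotically standard normal $N_j'$ such that

$$\log\mathcal L_j=\tfrac12\mathcal E_j+\sqrt{\mathcal E_j}\,N_j'+o_{\mathbb P}(1)\le\tfrac12\big(\sqrt{\mathcal E_j}+N_j'\big)^2+o_{\mathbb P}(1).$$

Define the event

$$\Omega_\tau=\Big\{\sum_{j\in J}\log\mathcal L_j\le\Lambda_J-(\log T)^{1/3}\ \text{ for all }J\ne\emptyset\Big\}.$$

By (F3),

$$\mathbb Q_\tau(\Omega_\tau)\ge1-\mathcal P_T(\tau)-o(1).\tag{S.13}$$

*Removing partial overlaps.* Let $\Delta_j$ be the power of two in $[Kr_j,2Kr_j)$. Window $j$ has radius at most $2\Delta_j/\sqrt K$. Partition the support of $\pi$ into classes according to the residues $(\tau_j\bmod\Delta_j)_{j\le s}$.

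Call $\tau$ *regular* if $\tau_i-\tau_j$ is more than $4\Delta_j/\sqrt K$ from $\Delta_j\mathbb Z$ whenever $i\ne j$ and $\Delta_i\le\Delta_j$. Each such difference contains an independent uniform gap whose range exceeds $\Delta_j$. So the irregular $\tau$ have probability $O(K^{-1/2})$.

Let $\tau$ and $\tau'$ be regular and in the same class. Then window $i$ of $\tau$ and window $j$ of $\tau'$ are disjoint, unless $i=j$ and $\tau_j=\tau_j'$. For $i\neq j$ this follows from the regularity of $\tau$ if $\Delta_i\le\Delta_j$, and from that of $\tau'$ otherwise.

*Counting coincidences.* The distribution $\pi$ is uniform on each class, and a class has at least $cT\prod_j\ell_j/\prod_j\Delta_j$ elements. Fix $\tau$ and a nonempty $J$. We count the $\tau'$ in the class of $\tau$ that agree with $\tau$ on $J$.

View $1,\dots,s$ as a path whose edges have lengths $\ell_j$. Between each two consecutive elements of $J$, delete a longest edge. Every remaining component contains exactly one element of $J$. Moving outward from that element, a date $\tau_i'$ reached along an edge of length $\ell$ has at most $2\ell/\Delta_i$ possible values. The proportion of such $\tau'$ in the class is therefore at most

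$$\frac{C\prod_{j\in J}\Delta_j}{T\prod_{\text{deleted edges}}\ell}\le K^Ce^{-\Lambda_J}.\tag{S.14}$$

*The second moment.* Put $\widetilde{\mathcal L}_\tau=\mathbf 1_{\Omega_\tau}\prod_j\mathcal L_j$ if $\tau$ is moderate and regular, and $\widetilde{\mathcal L}_\tau=0$ otherwise. Take moderate regular $\tau,\tau'$ in one class, and let $J$ be the set of indices on which they agree.

If $J$ is empty, $\widetilde{\mathcal L}_\tau$ and $\widetilde{\mathcal L}_{\tau'}$ are independent under $\mathbb P_0$. Otherwise, keep only the constraint indexed by $J$ and integrate out the unshared factors. This gives

$$\mathbb E_0\widetilde{\mathcal L}_\tau\widetilde{\mathcal L}_{\tau'}\le\exp\big(\Lambda_J-(\log T)^{1/3}\big).$$

By (S.14), the average of $\widetilde{\mathcal L}_\tau$ over any class has variance at most $2^sK^Ce^{-(\log T)^{1/3}}$, which tends to zero. By convexity the same bound holds for $\int\widetilde{\mathcal L}_\tau d\pi$.

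Lemma S.A.5 now yields

$$\int\mathbb E_\tau(1-\varphi_T)\,d\pi\ge\mathbb E_0\Big[(1-\varphi_T)\int\widetilde{\mathcal L}_\tau\,d\pi\Big]-o(1)\ge(1-\alpha)\int\mathbb E_0\widetilde{\mathcal L}_\tau\,d\pi-o(1).$$

For moderate regular $\tau$, we have $\mathbb E_0\widetilde{\mathcal L}_\tau=\mathbb Q_\tau(\Omega_\tau)$, and (S.13) applies. If $\tau$ is not moderate, then $1-\mathcal P_T(\tau)=o(1)$. The irregular $\tau$ have vanishing probability. So the last integral is at least $\int(1-\mathcal P_T)\,d\pi-o(1)$, which proves (3.4). $\square$

#### Proof of Corollary 3.1

Assumption 2.2 implies Assumption 2.1(i). Theorem 3.1 gives the level. Theorem 3.2 gives power at least $\alpha+(1-\alpha)\mathcal P_T(\tau)-o(1)$, uniformly in $\tau$. Theorem 3.3 gives the reverse inequality on average. $\square$

### S.A.4 Proof of Corollary 4.1

By (3.3), $\mathcal P_T\to1$ if $\max_J\sum_{j\in J}\mathcal E_j/(2\Lambda_J)$ stays above a constant greater than one. Likewise, $\mathcal P_T\to0$ if this maximum stays below a constant less than one. By Theorems 3.1–3.3, the boundary is the magnitude at which the maximum tends to one.

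(i) Put $n_*=(2/v_*^2)^{1/(2H+1)}n_H$. The substitution $x=n_*\omega$ shows that a unit step has energy

$$\frac{n_*}{2\pi}\int_0^\infty\frac{x^{2H-1}}{1+x^{2H+1}}\,dx=\frac{n_*}{2(2H+1)\sin(\pi/(2H+1))}.$$

Also, $\Lambda_{\{1\}}=(\log T)/(2H+1)+O(1)$. Solving $\mathcal E_1=2\Lambda_{\{1\}}$ gives $d_\infty$.

(ii) After rescaling by $T^\gamma$, the volatility term in (3.1) tends to zero. Dominated convergence gives $\mathcal E_1\sim d^2T^\gamma/2$, while $\Lambda_{\{1\}}=(1-\gamma)\log T$.

(iii) All the shifts have the same energy, and

$$\Lambda_J=\big(1-\gamma+|J|(\gamma-\gamma_H)\big)\log T+O(1).$$

To leading order, $\Lambda_J/|J|$ is smallest when $|J|=s$. Comparing this value with $(1-\gamma_H)\log T$ from part (i) gives the result. $\square$
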